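# Decompression of Generalized Covariance Matrices: An Exact Law and Its Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Deformed decompression (DD) predicts the limiting spectrum of a sample covariance matrix from that of a principal submatrix. It assumes that all samples carry equal weight and that subsampling preserves the population spectrum, and it comes with no finite-sample rate. We treat generalized covariance matrices $n^{-1}\Sigma^{1/2}ZDZ^\top\Sigma^{1/2}$ with both $\Sigma$ and $D$ unknown. We first give an exact decompression identity that contains DD and free decompression as special cases. For Gaussian data, we then determine how accurately the decompressed law can be estimated in Kolmogorov distance.

For diagonal $\Sigma$, the minimax error is of order $n^{-1/2}$ when the spread of $D$ is below a positive constant. It remains polynomially small up to the Baik–Ben Arous–Péché threshold of the *target* matrix. Above that threshold it is exactly of order $(\log n)^{-2}$. This last rate is also attained for arbitrary well-conditioned $\Sigma$, whose spectrum need not be preserved by subsampling.

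## 1 Introduction

Many large matrices in statistics and machine learning are weighted second-moment matrices. A standard model for Hessians and Fisher information matrices is the *generalized covariance matrix* (GCM)

$$H=\frac1n\,\Sigma^{1/2}ZDZ^\top\Sigma^{1/2},\qquad Z\in\mathbb R^{q\times n},\tag{1}$$

where $\Sigma$ is the covariance of $q$ features and $D$ weights the $n$ samples. When $q$ is large, one may be able to form only a principal submatrix of size $p=q/\tau$. *Decompression* is the task of inferring the spectrum of $H$ from that submatrix.

Ameli, van der Heide, Hodgkinson and Mahoney [1] solve this problem in the large-size limit when $D$ is the identity and subsampling preserves the spectrum of $\Sigma$. Their main theorem states that the companion R-transform satisfies $\underline R_\tau=\tau\underline R$, a rule they call deformed decompression (DD). For other weights, they approximate $H$ by an unweighted model, with an error bound proportional to the variance of the weights. This bound does not decrease with $n$. Two questions remain: can GCMs be decompressed exactly, and how accurately can this be done from a finite matrix?

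**Contributions.** We answer both questions. Specifically, we

- extend the main theorem of [1] to arbitrary nonnegative weights, and show that DD is exact only for constant weights (Theorem 1);
- find the minimax rates of decompression, including a sharp transition from polynomial to logarithmic accuracy (Theorem 2, the main result);
- remove the hypothesis that subsampling preserves the population spectrum, while retaining the optimal rate $(\log n)^{-2}$;
- prove a nonlinear stability bound on the real axis that does not deteriorate as $\tau$ grows (Proposition 3).

Section 2 reviews earlier work. Section 3 states the results, Section 4 describes the estimators, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Background and Related Work

Free decompression (FD) [2, 3] applies when a matrix is asymptotically free from the sampling projection. DD was introduced in [1] because covariance matrices generally lack this property. The limiting spectrum of a GCM is described by two coupled equations [9], and its S-transform factorizes. Appendix F of [1] argues from this factorization that one spectrum is not enough to decompress a GCM. Theorem 1 is the elementary observation that two nested spectra are enough.

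Our estimators fit population spectra and then apply the forward map. Both steps have a long history; see [11, 15] for the first and [10] for the second. Kong and Valiant [15] show that $k$ moments determine a law on an interval to Wasserstein accuracy of order $1/k$, and no better. We show that after the forward map the accuracy improves to $1/k^2$, even in Kolmogorov distance. Below a threshold it improves exponentially.

**Connection with Existing Techniques.** Several ingredients are borrowed. The formula for the logarithmic potential is of the type derived in [12], and Kolmogorov contraction under free convolution is due to [6]. The description of spectral gaps follows [4, 19]. The lower bounds combine moment-matching priors [7, 15] with a second-moment calculation for a subcritical spike, in the spirit of [17, 18]. For non-diagonal $\Sigma$, we use unbiased estimation of closed walks, as [14] does for entry sampling, and concentration through interlacing, as in [8]. To our knowledge, the rates in Theorem 2 and the transition between them are new.

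## 3 Generalized Deformed Decompression

Let $\alpha,\beta\neq\delta_0$ be probability measures on $[0,\infty)$. Suppose that $Z$ has i.i.d. centered entries of unit variance, that $q/n\to r$, and that the empirical spectral distributions (ESDs) $\nu_\Sigma$ and $\nu_D$ converge to $\alpha$ and $\beta$. Then the ESD of (1) converges to a law $\nu_r(\alpha,\beta)$ [9].

Fix an initial aspect ratio $c>0$ and a decompression ratio $\tau>1$, and let $S_\sigma$ be the S-transform of $\nu_{\sigma c}(\alpha,\beta)$. In this notation, FD is the rule $S_\tau(w)=S_1(\tau w)$. By [1, Appendix C.1], DD is the rule $S_\tau(w)=\frac{1+cw}{1+\tau cw}S_1(w)$.

> **Theorem 1.** For all $\alpha,\beta$ as above and all negative $w$ sufficiently close to zero,
> $$S_\tau(w)=S_1(w)\,\frac{S_1(\tau w)}{S_{1/\tau}(\tau w)}.$$
> This agrees with DD if and only if $\beta$ is a point mass. It agrees with FD if and only if $\alpha$ is a point mass.

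The proof is in Appendix B. When subsampling preserves the population spectrum, $S_1$ belongs to the observed submatrix and $S_{1/\tau}$ to a further submatrix of it, so no additional data are needed.

**Finite Samples.** The identity alone does not say how errors propagate. We study this in the following setting.

**Assumption 1 (Sampling Model).** The sizes $p=cn$ and $q=\tau p$ are integers, and $Z$ is standard Gaussian. We observe $H_I$, where $I$ is an independent, uniformly random $p$-subset of $\{1,\dots,q\}$.

For a known $\kappa\ge1$, we consider two classes of pairs $(\Sigma,D)$.

- In $\mathcal D(\kappa)$, $\Sigma$ is any positive-definite diagonal matrix, with no bound on its entries. The matrix $D$ is symmetric, with $\operatorname{tr}D=n$ and spectrum in $[1/\kappa,\kappa]$. The trace condition only fixes a scalar shared with $\Sigma$.
- In $\mathcal F(\kappa)$, both $\Sigma$ and $D$ are arbitrary symmetric matrices with spectra in $[1/\kappa,\kappa]$.

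The class $\mathcal D(1)$ corresponds to the random-sampling example in [1]. As there, the target is the deterministic law at ratio $\tau c$. With $d_K$ denoting Kolmogorov distance, define the minimax risk

$$\mathcal R_n(\mathcal C)=\inf_{\hat\nu}\ \sup_{(\Sigma,D)\in\mathcal C}\ \mathbb E\,d_K\big(\hat\nu,\ \nu_{\tau c}(\nu_\Sigma,\nu_D)\big),$$

where $\hat\nu$ ranges over all estimators, possibly randomized, based on $H_I$.

> **Theorem 2.** Let $\kappa_*=1+(\tau c)^{-1/2}$. There are constants $\kappa_0\in(1,\kappa_*)$ and $a_1,a_2>0$, depending only on $c$ and $\tau$, such that the following hold under Assumption 1 as $n\to\infty$.
>
> (i) If $1\le\kappa\le\kappa_0$, then $\mathcal R_n(\mathcal D(\kappa))\asymp n^{-1/2}$.
>
> (ii) If $\kappa_0<\kappa<\kappa_*$, then $n^{-a_2\sqrt{\kappa_*-\kappa}}\lesssim\mathcal R_n(\mathcal D(\kappa))\lesssim n^{-a_1\sqrt{\kappa_*-\kappa}}$.
>
> (iii) If $\kappa>\kappa_*$, then $\mathcal R_n(\mathcal D(\kappa))\asymp\mathcal R_n(\mathcal F(\kappa))\asymp(\log n)^{-2}$.
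>
> The upper bounds in (iii) hold for every $\kappa\geq1$. Implied constants depend only on $c,\tau,\kappa$.

The upper bounds are proved in Appendix D and the lower bounds in Appendix E.

**The Origin of the Threshold.** Against a background of unit weights, a weight $y>1$ produces an outlier at aspect ratio $r$ when $y>1+r^{-1/2}$ [5]. Weights between $\kappa_*$ and $1+c^{-1/2}$ are therefore resolved by the target but hidden in the sample. Our lower bound places about $k\asymp\log n$ clusters of weights in this window. Each can carry mass of order $k^{-2}$ before neighboring clusters merge in the target spectrum.

**Stability.** The upper bounds rest on a deterministic estimate, proved in Appendix C. Write $\mu_l$ for the $l$-th moment, and put

$$\|\nu-\nu'\|_B=\sup_{l\ge1}B^{-l}|\mu_l(\nu)-\mu_l(\nu')|.$$

**Proposition 3.** *Let $\alpha$ have compact support in $(0,\infty)$, and let $\beta_0,\beta_1$ be supported in $[1/\kappa,\kappa]$. Set $\varepsilon=\|\beta_1-\beta_0\|_B$ and $d=d_K(\nu_r(\alpha,\beta_0),\nu_r(\alpha,\beta_1))$.*

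*(a) There is an absolute constant $C$ such that, for every $k>0$,*

$$d\le C\big(\kappa^2k^{-2}+r^{-1}\varepsilon e^{Bk}\big).$$

*(b) Suppose that $\beta_0,\beta_1$ have mean one and that $1<\kappa<1+r^{-1/2}$. Put*

$$g=\operatorname{arccosh}\frac1{\sqrt r\,(\kappa-1)},\qquad L=\frac{6(B+\kappa)}{\kappa-1/\kappa}.$$

*If $0<\gamma\le1$ and $\gamma\log L<g$, then $d\le C\varepsilon^\gamma$, where $C$ depends only on $r,\kappa,B,\gamma$.*

Neither bound depends on $\alpha$, and (a) is uniform over all target ratios $r\ge c$. For comparison, the stability bound in [1] concerns the linearized flow away from the real axis, and allows polynomial growth in $\tau$.

## 4 Estimating the Decompressed Law

Given numbers $\hat\mu_l$ for $1\le l\le\log n$ and a family of laws, a *fit* is a member of the family that minimizes

$$\max_{l\le\log n}B_0^{-l}|\mu_l(\nu)-\hat\mu_l|$$

to within $1/n$. A search over a finite net suffices. The constant $B_0$ is fixed in Lemma D.2.

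**Diagonal Population Covariance.** Let $\hat\alpha$ be the empirical distribution of the diagonal of $H_I$. The correlation matrix $\Gamma=(H_{ij}/\sqrt{H_{ii}H_{jj}})_{i,j\in I}$ does not depend on $\Sigma$. Fit its spectral moments by a law $\nu_c(\delta_1,\hat\beta)$, where $\hat\beta$ has mean one and support in $[1/\kappa,\kappa]$. Return $\nu_{\tau c}(\hat\alpha,\hat\beta)$.

**General Population Covariance.** For each $l\le\log n$, draw uniformly random subsets $J_0,\dots,J_l$ of $I$ with $|J_i|=i\lfloor p/l\rfloor$. Interpolate the points $(|J_i|,\,q^{-1}\operatorname{tr}H_{J_i}^l)$ by a polynomial of degree at most $l$, and let $\hat\mu_l$ be its value at $q$. Return a fit among the laws $\nu_{\tau c}(\alpha,\beta)$ with $\alpha,\beta$ supported in $[1/\kappa,\kappa]$.

## 5 Conclusions

Generalized covariance matrices can be decompressed without asymptotic bias. For diagonal $\Sigma$, mild variation in the weights leaves the optimal rate unchanged. Polynomial accuracy is lost once the class allows weights that are hidden in the sample but create outliers in the target.

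**Limitations.** Theorem 2 assumes Gaussian data and weights bounded away from zero, so it does not cover indefinite Hessians. It measures error against the deterministic law, and does not quantify the fluctuation of the ESD of $H$ around that law. The exponent in (ii) is determined only up to a constant factor, and the exact rate at $\kappa=\kappa_*$ remains open. We have not tested the estimators numerically.

## Appendix A. Notation and Conventions

Logarithms take their principal values, and $T_l$ is the $l$-th Chebyshev polynomial. Constants $C$ may change between occurrences and never depend on $n$ or $l$. Throughout, $n$ is sufficiently large.

We use the following description of $\nu_r(\alpha,\beta)$ from [9, Section 1]. For each $z\in\mathbb C^+$, the system

$$zu+r\int\frac{t\,\alpha(dt)}{1+vt}=0,\qquad zv+\int\frac{y\,\beta(dy)}{1+uy}=0\tag{2}$$

has a unique solution $(u,v)\in(\mathbb C^+)^2$. The Stieltjes transform of $\nu_r(\alpha,\beta)$ is $m(z)=-1/z-uv/r$. Both $u$ and $v$ continue analytically to $z<0$, where they are positive.

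We also use these standard facts [16].

- The law $\nu_r(\delta_1,\beta)$ is compound free Poisson, with $l$-th free cumulant $r^{l-1}\mu_l(\beta)$.
- The $l$-th free cumulant is a sum of at most $4^l$ products of moments of total order $l$. Each coefficient has modulus at most $4^l$.
- Compression by a free projection of trace $t$ changes $S(w)$ to $S(tw)$. The S-transform is multiplicative under free multiplicative convolution.

## Appendix B. The Decompression Identity

For a law $\nu\ne\delta_0$ on $[0,\infty)$ and $x<0$, let $M_\nu(x)=\int tx(1-tx)^{-1}\nu(dt)$. This function is increasing, with inverse $\chi_\nu$. The S-transform is $S_\nu(w)=(1+w)\chi_\nu(w)/w$ [6].

*Proof of Theorem 1.* Let $\nu=\nu_r(\alpha,\beta)$, take $z<0$, and put $w=zuv/r$. By (2),

$$M_\nu(1/z)=-1-zm(z)=w,\qquad M_\alpha(-v)=w,\qquad M_\beta(-u)=rw.$$

Hence $\chi_\nu(w)=1/z=\chi_\alpha(w)\chi_\beta(rw)/(rw)$, and $w\uparrow0$ as $z\to-\infty$. Taking $r=\sigma c$ gives the known factorization

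$$S_\sigma(w)=S_\alpha(w)\,f(\sigma w),\qquad f(w)=\frac{S_\beta(cw)}{1+cw}.\tag{3}$$

Both $S_\tau(w)/S_1(w)$ and $S_1(\tau w)/S_{1/\tau}(\tau w)$ equal $f(\tau w)/f(w)$, which proves the identity.

By (3), DD holds exactly when $S_\beta(\tau w)=S_\beta(w)$ for all small negative $w$. FD holds exactly when the same is true of $S_\alpha$. Now $1/S_\beta(M_\beta(x))$ is the mean of $\beta$ reweighted in proportion to $(1-xy)^{-1}$. For $x<x'<0$, the ratio $(1-xy)/(1-x'y)$ is strictly increasing in $y$. Thus $S_\beta$ is strictly monotone unless $\beta$ is a point mass, in which case it is constant. The same argument applies to $\alpha$. ∎

## Appendix C. Stability Analysis

From here on, all population laws have compact support in $(0,\infty)$. We write $\omega=-1/u\in\mathbb C^+$.

### C.1 Variation of the Logarithmic Potential

**Lemma C.1.** *For every $z\in\mathbb C^+$,*

$$\int\frac{y^2\,\beta(dy)}{|y-\omega|^2}<r,\qquad\int\Big|\frac{vt}{1+vt}\Big|^2\alpha(dt)<\frac1r.\tag{4}$$

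*Moreover, the Jacobian of (2) with respect to $(u,v)$ is nonsingular.*

*Proof.* Put $P=r\int t^2|1+vt|^{-2}d\alpha$ and $Q=\int y^2|1+uy|^{-2}d\beta$. Taking imaginary parts in (2) gives

$$\Im(zu)=P\,\Im v>0,\qquad\Im(zv)=Q\,\Im u>0.$$

Since $v=-\int y(z+zuy)^{-1}d\beta$, we also have $\Im v>Q\,\Im(zu)/|z|^2$. Therefore $PQ<|z|^2$, and the Jacobian determinant has modulus at least $|z|^2-PQ>0$.

Jensen's inequality in (2) gives $|zu|^2\le rP$ and $|zv|^2\le Q$. Hence $|u|^2Q<r$ and $|v|^2P<1$, which is (4). ∎

For a law $\nu$ on $[0,\infty)$, let $\Phi(z)=\int\log(1-x/z)\,\nu(dx)$. If $x>0$ is not an atom, then $\Im\Phi(x+i0)=\pi\nu((x,\infty))$. Consequently, two such laws satisfy

$$d_K(\nu^0,\nu^1)\le\frac1\pi\sup_{z\in\mathbb C^+}|\Im(\Phi_1-\Phi_0)(z)|.\tag{5}$$

**Lemma C.2.** *(a) Let $\beta_s=(1-s)\beta_0+s\beta_1$, and let $\Phi_s,\omega_s$ belong to $\nu_r(\alpha,\beta_s)$. Then*

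$$\Phi_1(z)-\Phi_0(z)=\frac1r\int_0^1\!\!\int\log\Big(1-\frac y{\omega_s(z)}\Big)(\beta_1-\beta_0)(dy)\,ds.\tag{6}$$

*(b) We have $d_K(\nu_r(\alpha_0,\beta_0),\nu_r(\alpha_1,\beta_1))\le d_K(\alpha_0,\alpha_1)+r^{-1}d_K(\beta_0,\beta_1)$.*

*(c) If $\alpha_0$ and $\alpha_1$ are the empirical distributions of $(t_i)_{i\le p}$ and $(t_ie^{h_i})_{i\le p}$, then*

$$d_K(\nu_r(\alpha_0,\beta),\nu_r(\alpha_1,\beta))\le\Big(\frac1{rp}\sum_ih_i^2\Big)^{1/2}.$$

*Proof.* By uniqueness, Lemma C.1 and the implicit function theorem, $(u,v)$ is holomorphic in $z$. It is also continuously differentiable along each path used below. We claim that

$$\Phi(z)=\int\log(1+vt)\,d\alpha+\frac1r\int\log(1+uy)\,d\beta+\frac{zuv}r.\tag{7}$$

By (2), the partial derivatives of the right side in $u$ and $v$ vanish. Its total derivative in $z$ is therefore $uv/r=-m-1/z=\Phi'$. Since $\Im(zu)$ and $\Im(zv)$ are positive, (2) gives $|u|,|v|=O(1/\Im z)$. Thus both sides of (7) vanish as $z\to i\infty$, which proves the claim.

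The same stationarity lets us differentiate (7) along a path of population laws with $u,v$ held fixed. This gives (a).

For (b), interpolate both laws linearly. On $[0,\infty)$, the functions $\arg(1+vt)$ and $\arg(1+uy)$ are monotone, with variation at most $\pi$. Integrate by parts and apply (5).

For (c), move the atoms along $t_i(s)=t_ie^{sh_i}$. Then

$$\partial_s\Phi=\frac1p\sum_ih_i\frac{vt_i(s)}{1+vt_i(s)}.$$

Cauchy–Schwarz, (4) and (5) complete the proof. ∎

### C.2 Proof of Proposition 3

By (5) and (6), it suffices to bound $r^{-1}|\int F\,d(\beta_1-\beta_0)|$, where $F(y)=\arg(1-y/\omega)$. Here $\omega\in\mathbb C^+$ is any point satisfying the first inequality in (4) for some $\beta_s$.

*Part (a).* Let $\phi$ be the probability density proportional to $(\sin(x/4)/x)^4$, and put $\phi_k(x)=k\phi(kx)$. The density $\phi$ is even, has finite second moment, and has Fourier transform supported in $[-1,1]$.

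For bounded $f$, the convolution $f*\phi_k$ is entire. By Bernstein's inequality, its $l$-th derivative is bounded on $\mathbb R$ by $k^l\|f\|_\infty$. Expanding at zero gives

$$\Big|\int f*\phi_k\,d(\beta_1-\beta_0)\Big|\le\|f\|_\infty\,\varepsilon e^{Bk}.\tag{8}$$

On $\mathbb R$ we have $|F|\le\pi$ and $|F''(y)|\le|y-\omega|^{-2}$. Use Taylor's theorem when $|x|\le|y-\omega|/2$, and boundedness otherwise, to obtain

$$|F(y+x)+F(y-x)-2F(y)|\le C\min\{1,\ x^2|y-\omega|^{-2}\}.$$

It follows that $|F-F*\phi_k|\le C\psi$, where $\psi(y)=(1+k^2|y-\omega|^2)^{-1}$.

The ratio $\psi(y+x)/\psi(y)$ and its reciprocal are both at most $2(1+k^2x^2)$. Hence $C^{-1}\psi\le\psi*\phi_k\le C\psi$. Applying (8) first to $F$ and then to $\psi$ yields

$$\begin{aligned}\Big|\int F\,d(\beta_1-\beta_0)\Big|&\le\pi\varepsilon e^{Bk}+C\int\psi*\phi_k\,d(\beta_0+\beta_1)\\&\le C\varepsilon e^{Bk}+C\int\psi\,d\beta_s.\end{aligned}$$

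By (4) and $y\ge1/\kappa$, the last integral is at most $\kappa^2r/k^2$. This proves (a).

*Part (b).* Write $[a,b]=[1/\kappa,\kappa]=[y_0-h,y_0+h]$. Since $\beta_s$ has mean one, Cauchy–Schwarz and (4) give

$$1\le\int\frac{y\,d\beta_s}{|y-\omega|}\int y|y-\omega|\,d\beta_s\le\sqrt r\int y|y-\omega|\,d\beta_s.$$

By convexity,

$$(b-a)|y-\omega|\le(b-y)|a-\omega|+(y-a)|b-\omega|.$$

Also $1\le\mu_2(\beta_s)\le a+b-1$, where the upper bound follows by integrating $(y-a)(b-y)\ge0$. Thus $\int y(b-y)\,d\beta_s$ and $\int y(y-a)\,d\beta_s$ are both at most $\kappa-1$. Combining these facts,

$$\frac{|\omega-a|+|\omega-b|}{b-a}\ge\frac1{\sqrt r\,(\kappa-1)}=\cosh g.$$

Write $(\omega-y_0)/h=(\xi+\xi^{-1})/2$ with $|\xi|>1$. The left side above equals $\cosh\log|\xi|$, so $|\xi|\ge e^g$. On $[a,b]$ we have the Chebyshev expansion

$$\log(1-y/\omega)=\text{const}-2\sum_{l\ge1}\frac{T_l((y-y_0)/h)}{l\,\xi^l}.$$

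The absolute values of the coefficients of $T_l$ sum to at most $3^l$. Therefore

$$\Big|\int T_l\Big(\frac{y-y_0}h\Big)d(\beta_1-\beta_0)\Big|\le\min\{2,\varepsilon L^l\}\le2\varepsilon^\gamma L^{\gamma l}.$$

The series $\sum_l(L^\gamma e^{-g})^l$ converges, which proves (b). ∎

## Appendix D. Upper Bounds

### D.1 Estimating and Fitting Moments

**Lemma D.1.** *Let $H$ be as in (1), with Gaussian $Z$, $q=rn$ and $\|\Sigma\|,\|D\|\le\kappa$. For $1\le l\le\log n$ and a constant $C=C(r,\kappa)$,*

$$\mathbb E\big|\mu_l(\nu_H)-\mu_l(\nu_r(\nu_\Sigma,\nu_D))\big|\le C^l/n,\qquad\operatorname{Var}\big((H^l)_{ii}\big)\le C^l/n.$$

*Proof.* To compute the mean, we may take $\Sigma$ and $D$ diagonal by orthogonal invariance. In Wick's formula, a pairing $\pi$ of the $2l$ Gaussian factors merges the row indices into $a(\pi)$ classes and the column indices into $b(\pi)$ classes. These classes form a connected graph with $l$ edges, so $j(\pi)=l+1-a(\pi)-b(\pi)\ge0$. We obtain

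$$\mathbb E\mu_l(\nu_H)=\sum_\pi r^{a(\pi)-1}n^{-j(\pi)}M_\pi,$$

where $M_\pi\in[0,\kappa^{2l}]$ is a product of moments of $\nu_\Sigma$ and $\nu_D$. Replace $\Sigma$ and $D$ by direct sums of many copies of themselves. In the limit, this shows that the terms with $j(\pi)=0$ sum to $\mu_l(\nu_r(\nu_\Sigma,\nu_D))$.

For an $l\times l$ standard Gaussian matrix $G$, the same formula gives

$$\sum_\pi l^{-j(\pi)}=l^{-1}\mathbb E\operatorname{tr}(GG^\top/l)^l\le\mathbb E(\|G\|^2/l)^l\le C^l.$$

Since $n^{-j}\le(l/n)\,l^{-j}$ for $j\ge1$, the bias is at most $C^l/n$.

As functions of $Z$, the quantities $n\mu_l(\nu_H)$ and $\sqrt n\,(H^l)_{ii}$ have gradients of Euclidean norm at most $C^l(\|Z\|^2/n)^{l-1/2}$. Also $\mathbb E(\|Z\|^2/n)^{2l-1}\le C^l$. The Gaussian Poincaré inequality therefore bounds the variance of each by $C^l$. ∎

**Lemma D.2.** *(a) Let $\nu$ belong to a family of laws supported in $[0,C_0]$. Suppose that an event $\mathcal E$ and a number $\varepsilon_n\ge1/n$ satisfy $\mathbb P(\mathcal E^c)\le C/n$ and*

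$$\mathbb E\big[1_{\mathcal E}|\hat\mu_l-\mu_l(\nu)|\big]\le C_0^l\varepsilon_n\qquad(l\le\log n).$$

*Then, with $B_0=eC_0$, a fit $\hat\nu$ satisfies $\mathbb E\|\hat\nu-\nu\|_{B_0}\le C\varepsilon_n$.*

*(b) If $\nu=\nu_r(\delta_1,\beta)$ and $\nu'=\nu_r(\delta_1,\beta')$ are supported in $[0,B_0]$, then $\|\beta-\beta'\|_{32B_0/r}\le r\|\nu-\nu'\|_{B_0}$.*

*Proof.* (a) The $l$-th term in $\|\hat\nu-\nu\|_{B_0}$ is at most $e^{-l}$. This handles the event $\mathcal E^c$ and all $l>\log n$. By the definition of a fit, the remaining terms are at most $1/n+2\sum_{l\le\log n}B_0^{-l}|\hat\mu_l-\mu_l(\nu)|$. Take expectations on $\mathcal E$.

(b) By the moment–cumulant formula, the $l$-th free cumulants of $\nu$ and $\nu'$ differ by at most $l\,16^lB_0^l\|\nu-\nu'\|_{B_0}$. These cumulants are $r^{l-1}\mu_l(\beta)$ and $r^{l-1}\mu_l(\beta')$. ∎

For the rest of the paper, $r=\tau c$.

### D.2 Diagonal Population Covariance

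Let $Z_I$ consist of the rows of $Z$ indexed by $I$, and put $W=Z_IDZ_I^\top/n$. The entries $W_{ii}$ are independent, with mean one and variance at most $2\kappa^2/n$. Let $\mathcal E$ be the event that $\|W\|\le C$ and all $W_{ii}\in[1/2,2]$. For a suitable $C$, its complement has exponentially small probability.

Put $E=\operatorname{diag}(W_{ii}^{-1}-1)$, so that $\operatorname{tr}\Gamma^l=\operatorname{tr}(W+EW)^l$. On $\mathcal E$, each term of the expansion with at least two factors $E$ has modulus at most $C^l\|E\|_F^2$. Also $E_{ii}=1-W_{ii}+O((1-W_{ii})^2)$. Hence

$$|\operatorname{tr}\Gamma^l-\operatorname{tr}W^l|\le l\,\Big|\sum_i(1-W_{ii})(W^l)_{ii}\Big|+C^l\sum_i(1-W_{ii})^2.$$

The last sum has bounded expectation. In the first sum, split $(W^l)_{ii}$ into its mean and a centered part. The mean does not depend on $i$ and is at most $C^l$, while $\mathbb E|\sum_i(1-W_{ii})|\le C$. By Cauchy–Schwarz and Lemma D.1, the centered parts contribute at most $pC^l/n$ in expectation. Dividing by $p$ and applying Lemma D.1 to $W$ gives

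$$\mathbb E\big[1_{\mathcal E}|\mu_l(\nu_\Gamma)-\mu_l(\nu_c(\delta_1,\nu_D))|\big]\le C^l/n.$$

By Lemma D.2, there is a constant $B$ such that

$$\mathbb E\|\hat\beta-\nu_D\|_B\le C/n.\tag{9}$$

The same $B_0$ and $B$ serve for all $\kappa\le\kappa_*$.

Next, $H_{ii}=\Sigma_{ii}W_{ii}$, and $|\log W_{ii}|\le2|W_{ii}-1|$ on $\mathcal E$. By Lemma C.2(c), replacing $\hat\alpha$ by $\nu_{\Sigma_I}$ changes the output by $O(n^{-1/2})$ in expected Kolmogorov distance.

We also have $\mathbb E\,d_K(\nu_{\Sigma_I},\nu_\Sigma)\le Cp^{-1/2}$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality, because sampling without replacement is dominated in convex order by sampling with replacement [13]. Lemma C.2(b) now gives

$$\mathbb E\,d_K\big(\nu_r(\hat\alpha,\hat\beta),\nu_r(\nu_\Sigma,\nu_D)\big)\le Cn^{-1/2}+\mathbb E\,d_K\big(\nu_r(\nu_\Sigma,\hat\beta),\nu_r(\nu_\Sigma,\nu_D)\big).$$

For any $\kappa$, apply (9) and Proposition 3(a) with $k=(\log n)/(2B)$. The right side is then $O((\log n)^{-2})$.

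For $1<\kappa<\kappa_*$, Proposition 3(b) and Jensen's inequality bound it by $C(n^{-1/2}+n^{-\gamma})$ for every admissible $\gamma$. As $\kappa\downarrow1$, we have $g/\log L\to1$. Choose $\kappa_0\in(1,\kappa_*)$ at which $\gamma=1/2$ is admissible. Since the classes are nested, this gives the upper bound in (i).

For $\kappa\in(\kappa_0,\kappa_*)$, $L$ is bounded and $g\ge C^{-1}\sqrt{\kappa_*-\kappa}$, with constants depending only on $c,\tau$. Thus $\gamma=a_1\sqrt{\kappa_*-\kappa}\le1/2$ is admissible for a sufficiently small $a_1$. This gives the upper bound in (ii).

### D.3 General Population Covariance

Condition on $H$, and suppose that $\|H\|\le C$, which fails with exponentially small probability. Let $J$ be a uniform $j$-subset of $\{1,\dots,q\}$. A closed walk with $b$ distinct vertices lies in $J$ with probability $\prod_{i=0}^{b-1}(j-i)/(q-i)$. Hence $\mathbb E\operatorname{tr}H_J^l$ is a polynomial in $j$ of degree at most $l$, and its value at $q$ is $\operatorname{tr}H^l$.

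By interlacing, exchanging one index changes $\operatorname{tr}H_J^l$ by at most $\|H\|^l$. The martingale that reveals the indices one at a time therefore gives $\operatorname{Var}(\operatorname{tr}H_J^l)\le j\|H\|^{2l}$.

The interpolation nodes have spacing at least $p/(2l)$. The absolute values of their Lagrange weights at $q$ thus sum to at most

$$\sum_{i=0}^l\frac{(2\tau l)^l}{i!\,(l-i)!}\le(4e\tau)^l.$$

It follows that $\hat\mu_l$ estimates $\mu_l(\nu_H)$ with mean absolute error at most $C^ln^{-1/2}$. By Lemmas D.1 and D.2(a), the fit $\hat\nu$ and the target $\nu$ satisfy

$$\mathbb E\|\hat\nu-\nu\|_{B_0}\le Cn^{-1/2}.$$

Suppose first that $r\ge1$. For $\alpha$ supported in $[1/\kappa,\kappa]$, the function $S_\alpha(w/r)$ is the S-transform of a free compression of $\alpha$, which is supported in the same interval. So $S_\alpha(w/r)S_\beta(w)$ is the S-transform of a law $\beta'$ on $[\kappa^{-2},\kappa^2]$. By (3), $\nu_r(\alpha,\beta)=\nu_r(\delta_1,\beta')$.

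Write both $\hat\nu$ and $\nu$ in this form. Apply Lemma D.2(b), and then Proposition 3(a) with $B=32B_0/r$ and $k=(\log n)/(4B)$. This gives $\mathbb E\,d_K(\hat\nu,\nu)\le C(\log n)^{-2}$.

If $r<1$, pass to the companion matrix. The law $r\nu_r(\alpha,\beta)+(1-r)\delta_0$ is the dilation by $r$ of $\nu_{1/r}(\beta,\alpha)$. Passing from $\nu_r(\alpha,\beta)$ to $\nu_{1/r}(\beta,\alpha)$ thus multiplies $l$-th moments by $r^{1-l}$ and Kolmogorov distances by $r$. The preceding argument applies at ratio $1/r$. This completes the upper bounds in Theorem 2. ∎

## Appendix E. Lower Bounds

### E.1 The Parametric Bound

Let $D$ be the identity, and let $\Sigma$ be diagonal with independent entries uniform on $\{1,2\}$. The target is supported in a fixed interval $[0,C_0]$ and has mean $q^{-1}\operatorname{tr}\Sigma$. The statistic $\int_0^{C_0}\hat\nu((x,\infty))\,dx$ estimates this mean with error at most $C_0$ times the Kolmogorov error.

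The sum of the $q-p$ unobserved entries of $\Sigma$ is independent of the observed entries and the data. Its mean absolute deviation about any point is at least $C^{-1}\sqrt{q-p}$. Hence

$$\mathcal R_n(\mathcal D(\kappa))\gtrsim n^{-1/2}\qquad\text{for every }\kappa\ge1.\tag{10}$$

This proves the lower bound in (i).

### E.2 Indistinguishable Weights

Fix an interval $[y_0-h,y_0+h]\subset[1,\kappa]$ with $h>0$, and a number $\varrho<1$ such that

$$\sqrt c\,\theta_*<\varrho,\qquad\text{where }\theta_*=y_0+h-1.$$

Let $k$ be the smallest even integer with $\varrho^k\le n^{-2}$. Put $y_j=y_0+h\cos(\pi j/k)$ for $0\le j<2k$. Let $\lambda_0$ be the law of $y_j$ with $j$ uniform on the even indices, and define $\lambda_1$ likewise with the odd indices.

Averaging over $k$ equally spaced angles is exact for trigonometric polynomials of degree less than $k$. Hence $\lambda_0$ and $\lambda_1$ share all moments of order less than $k$.

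For a fixed $a\in(0,1]$, set $N=\lfloor an/k\rfloor$ and $\epsilon=N/n$. Define

$$\beta_s=(1-\epsilon)\delta_1+\epsilon\big((1-s)\lambda_0+s\lambda_1\big),\qquad\nu^s=\nu_r(\delta_1,\beta_s).$$

**Lemma E.1.** *For $\mathcal C=\mathcal D(\kappa)$ and for $\mathcal C=\mathcal F(\kappa)$,*

$$\mathcal R_n(\mathcal C)\ge\tfrac14d_K(\nu^0,\nu^1)-Cn^{-1/2}.$$

*Proof.* Under prior $i\in\{0,1\}$, let $\Sigma$ be the identity and $D=\operatorname{diag}(d_1,\dots,d_N,1,\dots,1)$, with the $d_j$ drawn independently from $\lambda_i$. This pair lies in $\mathcal F(\kappa)$. After the scalar $n^{-1}\operatorname{tr}D$ is moved from $D$ to $\Sigma$, it lies in $\mathcal D(\kappa)$.

By Lemma C.2(b) and the Dvoretzky–Kiefer–Wolfowitz inequality, the target is within $Cn^{-1/2}$ of $\nu^i$ in expected Kolmogorov distance. By Le Cam's two-point argument, it suffices to show that the two laws of $H_I$ have total variation distance at most $1/2$.

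We have $nH_I=\sum_{j\le N}d_jz_jz_j^\top+W_0$, where the $z_j\in\mathbb R^p$ are independent standard Gaussian vectors and $W_0=\sum_{j>N}z_jz_j^\top$. Change the law of one $d_j$ at a time. Adding an independent matrix cannot increase total variation. The distance is therefore at most $N$ times the distance between the two laws of $d_1z_1z_1^\top+W_0$.

Put $\theta=d_1-1$ and $n'=n-N+1$. By rotation invariance, this last matrix has the law of $YY^\top$, where

$$Y=G+\sqrt{\theta\chi}\;\mathbf a\mathbf b^\top.$$

Here $G$ is a $p\times n'$ standard Gaussian matrix, $\chi\sim\chi_p^2$, and $\mathbf a,\mathbf b$ are uniform unit vectors, all independent.

Condition on $\chi$, and let $\Lambda_i$ be the density of $Y$ under prior $i$ relative to the law of $G$. The likelihood ratios of two Gaussian shifts $A,A'$ have inner product $\exp\langle A,A'\rangle$. Expanding this exponential gives

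$$\begin{aligned}\mathbb E_G(\Lambda_1-\Lambda_0)^2&=\sum_{l\ge0}\frac{\chi^{2l}}{(2l)!}\,\mathbb E\mathbf a_1^{2l}\;\mathbb E\mathbf b_1^{2l}\;\big(\mathbb E_1\theta^l-\mathbb E_0\theta^l\big)^2\\&\le\sum_{l\ge k}\Big(\frac{\chi^2\theta_*^2}{pn'}\Big)^l.\end{aligned}$$

The inequality uses moment matching, the bound $\mathbb E\mathbf a_1^{2l}\le(2l-1)!!/p^l$ and its analogue for $\mathbf b$, and $((2l-1)!!)^2\le(2l)!$.

Since $n'/n\to1$, we have $\chi\theta_*\le\varrho\sqrt{pn'}$ except with probability at most $e^{-n/C}$. The total variation distance between the two laws of $H_I$ is therefore at most $N(C\varrho^k+e^{-n/C})$, which tends to zero. ∎

### E.3 Separation of the Targets

For $\alpha=\delta_1$, system (2) gives $1+v=r\omega/z$ and $z=X_s(\omega)$, where

$$X_s(\omega)=r\omega+\int\frac{\omega y}{\omega-y}\,d\beta_s,\qquad X_s'(\omega)=r-\int\frac{y^2\,d\beta_s}{(\omega-y)^2}.$$

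For $z\in\mathbb C^+$, the equation $X_s(\omega)=z$ has only one solution in $\mathbb C^+$. Indeed, taking imaginary parts shows that every such solution satisfies the first inequality in (4). Two distinct solutions $\omega,\omega'$ would give $r=\int y^2(\omega-y)^{-1}(\omega'-y)^{-1}d\beta_s$, contradicting Cauchy–Schwarz.

The inverse function theorem now has the following consequence.

> (∗) Let $\mathcal G$ be a compact real interval, free of atoms of $\beta_0$ and $\beta_1$, on which $X_s'>0$ for all $s$. Suppose that $x$ is interior to every $X_s(\mathcal G)$. Then, as $\eta\downarrow0$, $\omega_s(x+i\eta)$ converges uniformly in $s$ to the solution of $X_s(\omega)=x$ in $\mathcal G$.

**Above the Threshold.** Let $\kappa>\kappa_*$, and choose

$$[y_0-h,y_0+h]\subset\big(\kappa_*,\ \min\{\kappa,1+c^{-1/2}\}\big).$$

This is possible because $\tau>1$, and a suitable $\varrho$ then exists.

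Let $\mathcal G$ be the closed middle third of $(y_{k/2+1},y_{k/2})$, so that $|\mathcal G|\asymp1/k$. For $\omega\in\mathcal G$ and $0\le j\le k$, we have $|y_j-\omega|\ge(1+|j-k/2|)/(Ck)$. Each $\lambda_i$ gives mass at most $2/k$ to each $y_j$. Therefore

$$X_s'(\omega)\ge r-(y_0-h-1)^{-2}-C\epsilon k,\qquad X_s(\omega)\ge r\omega-C\epsilon k.$$

Now $\epsilon k\le a$ and $y_0-h-1>r^{-1/2}$. So there is $b>0$ such that, for all sufficiently small $a$, we have $X_s'\ge b$ and $X_s>0$ on $\mathcal G$.

Furthermore,

$$|X_s(\omega)-X_0(\omega)|\le\epsilon\,\omega^2\Big|\int\frac{(\lambda_1-\lambda_0)(dy)}{\omega-y}\Big|\le\frac{Ca}k.$$

To see the last step, note that on each side of $\omega$ the integral is an alternating sum. Its terms decrease in modulus, and its first term is $O(1)$.

Each $X_s(\mathcal G)$ has length at least $b|\mathcal G|$. For sufficiently small $a$, these intervals therefore contain a common open interval. Choose $x$ in it that is an atom of neither $\nu^0$ nor $\nu^1$. Taking imaginary parts in (6) and using (∗), we obtain

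$$\big|(\nu^1-\nu^0)((x,\infty))\big|=\frac1r\big|(\beta_1-\beta_0)([y_{k/2},\infty))\big|=\frac\epsilon{rk}.$$

The last equality holds because the relevant indices are $-k/2,\dots,k/2$ modulo $2k$, among which one parity occurs once more than the other. Since $\epsilon\asymp1/k$ and $k\asymp\log n$, Lemma E.1 gives both lower bounds in (iii).

**Below the Threshold.** Let $\kappa_0<\kappa<\kappa_*$ and $\Delta=\kappa_*-\kappa$. Choose $[y_0-h,y_0+h]=[1,\kappa]$, $\varrho=\tau^{-1/4}$ and $a=1$. Then $k\le8\log n/\log\tau+2$.

For large $n$, the derivatives $X_s'$ are bounded below by a positive constant on $[\kappa_*+\Delta,\infty)$. On this half-line, $X_s$ converges locally uniformly, and uniformly in $s$, to $X(\omega)=r\omega+\omega/(\omega-1)$. Put $x_j=X(\kappa_*+j\Delta)$ for $j=2,3$.

By (∗), for every $x\ge x_2$ the limit $\omega_s(x+i0)$ is real and exceeds $\kappa$. Also $\omega_s(x_3+i0)\le\kappa+5\Delta$. Formula (7), with $1+v=r\omega/z$, gives $\Im\Phi_s(x+i0)=0$ for $x\ge x_2$. Thus $\nu^0$ and $\nu^1$ are supported in $[0,x_2]$. Integration by parts yields

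$$|\Phi_1(x_3)-\Phi_0(x_3)|\le d_K(\nu^0,\nu^1)\,\log\frac{x_3}{x_3-x_2}.$$

Counted with multiplicity, the numbers $\cos(\pi j/k)$ with $j$ even are the roots of $T_k-1$. Those with $j$ odd are the roots of $T_k+1$. Put $\zeta_s=(\omega_s(x_3+i0)-y_0)/h$, which lies in $(1,1+5\Delta/h]$. Formula (6) gives

$$\Phi_1(x_3)-\Phi_0(x_3)=\frac\epsilon{rk}\int_0^1\log\frac{T_k(\zeta_s)+1}{T_k(\zeta_s)-1}\,ds\ge\frac{2\epsilon}{rk}\exp\big(-k\sqrt{10\Delta/h}\big),$$

where we used $T_k(\zeta)\le\exp(k\sqrt{2(\zeta-1)})$.

Since $h\ge(\kappa_0-1)/2$, we conclude that $d_K(\nu^0,\nu^1)\gtrsim n^{-a_2\sqrt\Delta}$ for some $a_2$ depending only on $c$ and $\tau$. Finally, Lemma E.1 and (10) together imply $d_K(\nu^0,\nu^1)\lesssim\mathcal R_n(\mathcal D(\kappa))$. This proves the lower bound in (ii) and completes the proof of Theorem 2. ∎
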